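\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}

\begin{document}
\title{Boundary Feedback Stabilization of the 2D Viscous Burgers' Equation Around Arbitrary $H^2$ Steady States on Convex Polygons, with Finite Element Error Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a convex polygon, a cubic Neumann feedback law with explicit gains is shown to stabilize the forced viscous Burgers' equation globally around every $H^2$ steady state, for every positive viscosity. The same holds for the piecewise linear semidiscrete Galerkin scheme on quasi-uniform meshes of size $h\le h_0$, where $h_0$ does not depend on the initial data. Every decay rate below that of the linearized closed loop is attained, and for $t\ge1$ the bounds are independent of the initial data. For $H^1$ initial data, without compatibility conditions, the state converges with optimal order in $L^2$ and $H^1$. If $\omega$ is the largest interior angle, the control converges in $L^2(\partial\Omega)$ like $h^{\min\{2,\,1/2+\pi/\omega\}}$, up to a logarithm when $\omega\le2\pi/3$. This exponent exceeds the previously known $3/2$ and cannot be increased. The error bounds decay exponentially in time. They contain weights that are singular at $t=0$, which can be dropped for regular compatible data.
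\end{abstract}

\noindent Keywords: Burgers' equation, Neumann feedback, nonconstant steady state, global stabilization, finite elements, nonsmooth initial data, boundary error estimates\\
AMS subject classification: 65M60, 65M15, 35K59, 93B52, 93D15

\section{Introduction}
Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon with boundary $\Gamma$, and write $Dy=\nabla y\cdot\mathbf 1=y_{x_1}+y_{x_2}$. This article is about the control system
\begin{align}
&u_t-\nu\Delta u+uDu=f^\infty&&\text{in }\Omega\times(0,\infty),\label{u1}\\
&\partial_nu=g^\infty+v&&\text{on }\Gamma\times(0,\infty),\label{u2}\\
&u(0)=u_0&&\text{in }\Omega,\label{u3}
\end{align}
where $\nu>0$, the data $f^\infty,g^\infty$ do not depend on time, and $v$ is the control. Let $U\in H^2(\Omega)$ be a steady state for $v=0$. The aim is to drive $w=u-U$ to zero by a feedback law, and to estimate the finite element errors in $w$ and $v$ for all times.

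In one dimension, global stabilization of constant states by cubic boundary feedback goes back to Krsti\'c \cite{Kr} and Balogh and Krsti\'c \cite{BK}, and its finite element analysis to Kundu and Pani \cite{KP1}. In two dimensions, Riccati based feedback laws give local stabilization; see \cite{TBR}, and \cite{Ak} for error estimates around a nonconstant state.

Our starting point is the paper \cite{KP} of Kundu and Pani, which treats a constant state $U=w_d\ge0$ in two dimensions. For $w_0\in H^3(\Omega)$ satisfying two compatibility conditions, their main theorem \cite[Theorem 4.3]{KP} gives
\begin{equation}\label{old}
\norm{w(t)-w_h(t)}_{H^i(\Omega)}\le Ch^{2-i}e^{-\alpha t}\ \ (i=0,1),\qquad
\norm{v(t)-v_h(t)}_{L^2(\Gamma)}\le Ch^{3/2}e^{-\alpha t}.
\end{equation}
Here $\alpha\le C_F^{-1}\min\{3\nu/4,\,c_0/2+w_d\}$, where $C_F$ is the Friedrichs constant and $c_0$ is a control parameter. Their computations on a square show order $2$ for the control, and they leave nonconstant states open. In \cite{KP2} they treat nonconstant states with a similar law, but only when $\norm{\nabla U}_{L^2}$ is small compared with $\nu$. Singh and Kundu \cite{SK} have recently analysed time stepping for constant states. These global results rest on the decrease of the $L^2$ energy. For large $U$, the energy identity contains the indefinite interior term $\frac12\int_\Omega(DU)w^2$, which boundary feedback cannot cancel.

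We keep the feedback law and the Galerkin scheme of \cite{KP}, with $w_d$ replaced by $\norm U_{L^\infty(\Gamma)}$ in the gain, and prove the following.
\begin{itemize}
\item Every $U\in H^2(\Omega)$ is globally exponentially stabilized, with no smallness condition. The rate may be any $\alpha<\mu$, where $\mu>0$ is the bottom of the spectrum of the linearized closed loop, and the constant is independent of $w_0\in L^2(\Omega)$ (Theorem \ref{T:stab}). The same is true of the semidiscrete scheme on quasi-uniform meshes with $h\le h_0$, where $h_0$ is independent of the initial data (Theorem \ref{T:dstab}).
\item For these $U$, $\alpha$ and $h$, the estimates \eqref{old} hold with $h^{3/2}$ replaced by
\begin{equation}\label{rho}
\rho(h)=\begin{cases}h^2|\log h|^{1/2},&\omega<2\pi/3,\\ h^2|\log h|,&\omega=2\pi/3,\\ h^{1/2+\pi/\omega},&\omega>2\pi/3,\end{cases}
\end{equation}
where $\omega<\pi$ is the largest interior angle. With weights that are singular at $t=0$, they hold for all $w_0\in H^1(\Omega)$, without compatibility conditions (Theorem \ref{T:main}, the main result).
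\item The power of $h$ in \eqref{rho} is the best possible on every convex polygon (Theorem \ref{T:lower}).
\end{itemize}

Several of the tools are known. The decay of the continuous solution comes from a weighted form of the classical $L^1$ contraction for scalar conservation laws. That argument is not available for the Galerkin scheme, and neither is the maximum principle, which is the usual source of data independent bounds for Burgers' equation. We obtain such a bound by testing with an affine function, which belongs to every finite element space. This is a variant of the background function method used for the Kuramoto--Sivashinsky equation in \cite{NST}. The passage from finite time error estimates to global ones by exponential stability follows an idea of Heywood and Rannacher \cite{HR}. Error estimates for the Navier--Stokes equations with $H^1$ data can be found in \cite{HS}. For linear elliptic problems, boundary error estimates of order higher than $3/2$, with the threshold angle $2\pi/3$, are due to Apel, Pfefferer and R\"osch \cite{APR} and to Pfefferer and Vexler \cite{PV}.

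We write $(\cdot,\cdot)$ and $\norm\cdot$ for the inner product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ and $\norm\cdot_\Gamma$ for those of $L^2(\Gamma)$. The norms of $H^r(\Omega)$ and $L^\infty(\Omega)$ are $\norm\cdot_r$ and $\norm\cdot_\infty$. We put $V=H^1(\Omega)$ and denote the norm of its dual $V'$ by $\norm\cdot_{-1}$.

Section 2 collects preliminaries and formulates the closed loop problem. Section 3 proves stabilization. Section 4 contains the finite element analysis, and Section 5 the lower bound.

\section{Preliminaries and problem formulation}
{\bf Sobolev, trace and Friedrichs inequalities.} For $y\in V$ and $p<\infty$,
\begin{equation}\label{sob}
\begin{gathered}
\norm y_{L^p(\Omega)}+\norm y_{L^p(\Gamma)}\le C_p\norm y_1,\qquad
\norm y_{L^4(\Omega)}^2+\norm y_\Gamma^2\le C\norm y\norm y_1,\\
\norm y^2\le C_F(\norm{\nabla y}^2+\norm y_\Gamma^2).
\end{gathered}
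\end{equation}
{\bf Agmon and Gagliardo--Nirenberg inequalities.} The spaces $H^2(\Omega)$ and $W=W^{1,16/7}(\Omega)$ are algebras, and
\begin{equation}\label{gn}
\begin{gathered}
\norm y_\infty^2\le C\norm y\norm y_2,\qquad
\norm y_\infty\le C\norm y_W\le C\norm y_1^{7/8}\norm y_2^{1/8},\\
\norm{y\chi}_1\le C\norm y_W\norm\chi_1,\qquad
\norm{y^k}_2\le C\norm y_\infty^{k-1}\norm y_2\quad(k=2,3).
\end{gathered}
\end{equation}
{\bf Regularity for the Neumann problem} (\cite[Chapters 4 and 5]{Gr}, \cite{Da}). Let $\Gamma_j$ be the sides and $\omega_k$ the interior angles of $\Omega$. Put $\lambda_k=\pi/\omega_k>1$. In polar coordinates at the $k$th vertex, let
$$\Phi_k=\zeta(r_k)\,r_k^{\lambda_k}\cos(\lambda_k\vartheta_k),\qquad 0<\vartheta_k<\omega_k,$$
where $\zeta$ is a smooth cutoff equal to $1$ near $0$. We take its support so small that the $\Phi_k$ have disjoint supports, each of which meets only the two sides at its vertex. Fix $s\in(1/2,3/4)$ with $1+s\ne\lambda_k$ for all $k$. Set $a(y,\chi)=\nu(\nabla y,\nabla\chi)+\nu(y,\chi)$, and let $y\in V$ satisfy
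\begin{equation}\label{neu}
a(y,\chi)=(f,\chi)+\sum_j\int_{\Gamma_j}G_j\chi\,d\Gamma\qquad\forall\chi\in V.
\end{equation}
If $f\in L^2(\Omega)$ and $G_j\in H^1(\Omega)$, then $y\in H^2(\Omega)$ and
\begin{equation}\label{E1}
\norm y_2\le C\Big(\norm f+\sum_j\norm{G_j}_1\Big).
\end{equation}
If $f\in H^s(\Omega)$ and $G_j\in H^2(\Omega)$, then
\begin{equation}\label{E2}
y=y_{\rm reg}+\sum_{\lambda_k<1+s}c_k\Phi_k,\qquad
\norm{y_{\rm reg}}_{2+s}+\sum_k|c_k|\le C\Big(\norm f_s+\sum_j\norm{G_j}_2\Big).
\end{equation}

\medskip\noindent{\bf The closed loop.} Fix $U\in H^2(\Omega)$, $c_0>0$ and a constant $\kappa\ge2(c_0+\norm U_{L^\infty(\Gamma)})$. The feedback law is
\begin{equation}\label{law}
v=-\frac1\nu\beta(w),\qquad\beta(r)=\kappa r+\gamma r^3,\qquad\gamma=\frac2{9c_0}.
\end{equation}
For $U=w_d\ge0$ and $\kappa=2(c_0+w_d)$, this is the law of \cite{KP}. Define the continuous polynomial map $\cA:V\to V'$ by
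$$\cA(y)\chi=\nu(\nabla y,\nabla\chi)+\big(D(Uy+\tfrac12y^2),\chi\big)+\langle\beta(y),\chi\rangle.$$
Then \eqref{u1}--\eqref{u3} with \eqref{law} has the weak form
\begin{equation}\label{weak}
(w_t,\chi)+\cA(w)\chi=0\quad\forall\chi\in V,\qquad w(0)=w_0=u_0-U.
\end{equation}
Let $m=n_1+n_2$. It is constant on each side, and $|m|\le\sqrt2$. Integration by parts gives
\begin{equation}\label{cons}
\cA(y)\chi=\nu(\nabla y,\nabla\chi)-(Uy+\tfrac12y^2,D\chi)+\langle F(y),\chi\rangle,\qquad F(r)=\beta(r)+m(Ur+\tfrac12r^2).
\end{equation}
We also use the functional
$$E(y)=\frac\nu2\norm{\nabla y}^2+\int_\Gamma\Big(\frac\kappa2y^2+\frac\gamma4y^4\Big)d\Gamma,$$
which by \eqref{sob} is comparable to $\norm y_1^2+\norm y_{L^4(\Gamma)}^4$.

The positive constants $c$ and $C$ may depend on $\Omega,\nu,U,c_0,\kappa$, on the chosen decay rate and on the quasi-uniformity of the meshes. They never depend on $h$ or $t$. Any other dependence is stated.

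\begin{lemma}\label{L:struct}
Let $y,\tilde y\in V$ and $z=y-\tilde y$. Put $b=U+\frac12(y+\tilde y)$ and $q=\int_0^1F'(\tilde y+\sigma z)\,d\sigma$. Then $q\ge c_0$, and
\begin{align}
(\cA(y)-\cA(\tilde y))\chi&=\nu(\nabla z,\nabla\chi)-(bz,D\chi)+\langle qz,\chi\rangle,\label{diff}\\
(\cA(y)-\cA(\tilde y))z&\ge c\norm z_1^2-C\big(1+\norm y_{L^4(\Omega)}^4+\norm{\tilde y}_{L^4(\Omega)}^4\big)\norm z^2,\label{mono}\\
\cA(y)y&\ge cE(y)-C\norm y^2.\label{coer}
\end{align}
\end{lemma}
\begin{proof}
We have $F'(r)=\kappa+mU+mr+3\gamma r^2\ge2c_0-m^2/(12\gamma)\ge\frac54c_0$. Identity \eqref{diff} follows from \eqref{cons}. It implies \eqref{mono} by Young's inequality, since $|(bz,Dz)|\le C\norm b_{L^4(\Omega)}\norm z^{1/2}\norm z_1^{3/2}$. Finally,
$$\cA(y)y=\nu\norm{\nabla y}^2-(Uy,Dy)+\int_\Gamma\Big((\kappa+mU)y^2+\frac m3y^3+\gamma y^4\Big)d\Gamma$$
and $\frac{\sqrt2}3|y|^3\le\frac{c_0}2y^2+\frac\gamma2y^4$. This gives \eqref{coer}.
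\end{proof}

Let $A=\cA'(0)$, the operator given by the right side of \eqref{diff} with $b=U$ and $q=\kappa+mU$. It satisfies G\aa rding's inequality. Hence it has compact resolvent in $L^2(\Omega)$, and $e^{-tA}$ is an analytic semigroup. Define
$$\mu=\inf\{\operatorname{Re}\xi:\ \xi\text{ is an eigenvalue of }A\}.$$
The growth bound of an analytic semigroup equals its spectral bound, so
\begin{equation}\label{lin}
e^{\alpha t}\norm{e^{-tA}}_{L^2\to L^2}\to0\quad\text{as }t\to\infty,\qquad\text{for every }\alpha<\mu.
\end{equation}

\section{Stabilization results}
The first lemma applies both to \eqref{weak} and to its Galerkin approximations.

\begin{lemma}\label{L:univ}
Let $X$ be a closed subspace of $V$ that contains the affine functions, and let $0<T\le\infty$. Suppose that $y\in C([0,T);X)\cap C^1((0,T);X)$ satisfies $(y_t,\chi)+\cA(y)\chi=0$ for all $\chi\in X$. Then, for $0<t<T$ and with $C$ independent of $X$, $T$ and $y(0)$,
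\begin{gather}
\norm{y(t)}^2+\int_0^tE(y)\,d\sigma\le Ce^{Ct}\norm{y(0)}^2,\label{energy}\\
\norm{y(t)}\le C(1+t^{-3/2}).\label{univ}
\end{gather}
\end{lemma}
\begin{proof}
The choice $\chi=y$ and \eqref{coer} give \eqref{energy}. Next take $\chi=\ell=(x_1+x_2)/2$. Since $D\ell=1$, formula \eqref{cons} yields
$$\tfrac12\norm y^2=\frac d{dt}(y,\ell)+\nu(\nabla y,\nabla\ell)-(U,y)+\langle F(y),\ell\rangle\le\frac d{dt}(y,\ell)+C\big(1+E(y)^{3/4}\big).$$
Fix $t_1<T$ with $t_1\le1$. Let $0<t\le t_1$ and $r=\norm{y(t/2)}$. By \eqref{energy}, we have $c\norm{y(t)}\le\norm{y(\sigma)}\le Cr$ for $t/2\le\sigma\le t$, and $\int_{t/2}^tE(y)\,d\sigma\le Cr^2$. Integration over $(t/2,t)$ and H\"older's inequality therefore give
$$t\norm{y(t)}^2\le C\big(r+t+t^{1/4}r^{3/2}\big).$$
Multiply by $t^2$. The finite number $Y=\sup_{t\le t_1}t^{3/2}\norm{y(t)}$ then satisfies $Y^2\le C(1+Y+Y^{3/2})$, so $Y\le C$. This proves \eqref{univ} for $t\le1$. For $t>1$, apply this case on $[t-1,t]$.
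\end{proof}

We call $w_0$ \emph{compatible} if $w_0\in H^2(\Omega)$, $\Delta w_0\in H^1(\Omega)$ and $\nu\partial_nw_0+\beta(w_0)=0$ on $\Gamma$. The initial data in \cite[Theorem 4.3]{KP} have these properties.

\begin{lemma}\label{L:reg}
For $w_0\in V$, problem \eqref{weak} has a unique solution $w(t)=S(t)w_0$ in $C([0,\infty);V)\cap C^\infty((0,\infty);V)$. The following bounds hold for $0<t\le T$, with $C=C(M,T)$.
\begin{itemize}
\item[(a)] If $\norm{w_0}\le M$, then $\norm{w(t)}_1\le Ct^{-1/2}\norm{w_0}$. If also $\tilde w_0\in V$ and $\norm{\tilde w_0}\le M$, then $z(t)=S(t)w_0-S(t)\tilde w_0$ satisfies
\begin{equation}\label{lip}
\norm{z(t)}^2+\int_0^T\norm z_1^2\,d\sigma\le C\norm{z(0)}^2.
\end{equation}
\item[(b)] If $\norm{w_0}_1\le M$, then $\int_0^T\norm w_2^2\,d\sigma\le C\norm{w_0}_1^2$ and
$$\norm w_1+t^{1/16}\norm w_W+t^{1/2}(\norm w_2+\norm{w_t})+t\norm{w_t}_1+t^{3/2}\norm{w_t}_2\le C\norm{w_0}_1.$$
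\item[(c)] If $w_0$ is compatible and $\norm{w_0}_2+\norm{\Delta w_0}_1\le M$, then $\norm w_2+\norm{w_t}_1+t^{1/2}\norm{w_t}_2\le C$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{sob} and \eqref{energy}, a solution satisfies $\int\norm w_{L^4(\Omega)}^4\,d\sigma\le C$ on bounded time intervals. So \eqref{lip} and uniqueness follow from \eqref{mono} and Gr\"onwall's inequality.

\emph{Step 1: local existence.} Let $\norm{w_0}_1\le M$. Let $A_0$ be the positive self-adjoint operator of the form $a$, and put $\cN=\cA-A_0$. The space $H^{3/4}(\Omega)=\operatorname{dom}A_0^{3/8}$ embeds in $L^4(\Omega)$ and has traces in $L^2(\Gamma)$. Hence $\cN$ is a continuous polynomial map from $V$ to $Z=(H^{3/4}(\Omega))'$, also after complexification, and $\cN(0)=0$. On the sector $\Sigma=\{|\arg t|\le\pi/4,\ |t|\le t_0\}$,
$$\norm{e^{-tA_0}}_{V\to V}\le1,\qquad\norm{e^{-tA_0}}_{Z\to V}\le C|t|^{-7/8}.$$
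Consider the $V$-valued functions that are continuous on $\Sigma$, holomorphic in its interior and bounded by $2\norm{w_0}_1$. If $t_0=t_0(M)$ is small, the map
$$w\mapsto e^{-tA_0}w_0-\int_0^te^{-(t-\sigma)A_0}\cN(w(\sigma))\,d\sigma$$
is a contraction of this set, with factor $1/2$. Its fixed point solves \eqref{weak}. For real $t\le t_0/2$, Cauchy's estimates give $\norm{\partial_t^kw}_1\le Ct^{-k}\norm{w_0}_1$ for $k=1,2$. The equation gives $\norm{w_t}_{-1}\le C\norm w_1$ and $\norm{w_{tt}}_{-1}\le C\norm{w_t}_1$. Since $\norm y^2\le\norm y_1\norm y_{-1}$, we obtain
$$t^{1/2}\norm{w_t}+t^{3/2}\norm{w_{tt}}\le C\norm{w_0}_1.$$
In case (c), $w_1=-\cA(w_0)=\nu\Delta w_0-D(Uw_0+\frac12w_0^2)$ belongs to $V$, and
$$w(t)-w_0=\int_0^te^{-(t-\sigma)A_0}\big(w_1+\cN(w_0)-\cN(w(\sigma))\big)d\sigma.$$
The contraction property gives $\norm{w(t)-w_0}_1\le2|t|\norm{w_1}_1$ on $\Sigma$. The argument above now yields $\norm{w_t}_1+t\norm{w_{tt}}_1+t^{1/2}\norm{w_{tt}}\le C$.

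\emph{Step 2: spatial regularity.} For $t>0$ we have $A_0w=-w_t-\cN(w)\in Z$. By \eqref{E1} and interpolation, $w\in\operatorname{dom}A_0^{5/8}\subset H^{5/4}(\Omega)\subset L^\infty(\Omega)$. Moreover, $w$ solves \eqref{neu} with
\begin{equation}\label{data}
f=\nu w-w_t-D(Uw+\tfrac12w^2),\qquad G_j=-\beta(w).
\end{equation}
Thus \eqref{E1} gives $w\in H^2(\Omega)$ and $\norm w_2\le C\norm{w_t}+C(1+\norm w_\infty^2)\norm w_1$. Use $\norm w_\infty^2\le C\norm w_1^{7/4}\norm w_2^{1/4}$ and Young's inequality, and also apply \eqref{E1} to the equation for $w_t$. The result is
\begin{equation}\label{ell}
\norm w_2\le C(\norm{w_t}+\norm w_1),\qquad\norm{w_t}_2\le C\norm{w_{tt}}+C(1+\norm w_W^2)\norm{w_t}_1,
\end{equation}
where $C$ depends on a bound for $\norm w_1$. Together with Step 1 and \eqref{gn}, this proves the pointwise bounds in (b) and (c) for $t\le t_0/2$.

\emph{Step 3: global bounds.} We first show that
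\begin{equation}\label{agm}
\norm w_\infty^2\le C\norm w(\norm w+\norm{\Delta w}),
\end{equation}
with $C$ independent of $w$. For $w\neq0$ put $N=1+\norm{\Delta w}/\norm w$ and $g=-\nu\Delta w+Nw$. Let $y\ge0$ solve $-\nu\Delta y+Ny=|g|$ with $\partial_ny=0$. Since $\beta$ is odd and increasing, testing the equations for $\pm w-y$ with $(\pm w-y)^+$ shows that $|w|\le y$. Also $\norm y\le\norm g/N$, and then $\norm y_2\le C\norm g$ by \eqref{E1}. Hence $\norm y_\infty^2\le C\norm g^2/N\le CN\norm w^2$, which is \eqref{agm}.

Now assume only $\norm{w_0}\le M$, and work on the part of $[0,T]$ where the solution exists. Write $E=E(w(t))$ and $J=D(Uw+\frac12w^2)$, so that $\nu\Delta w=w_t+J$. By \eqref{energy} and \eqref{agm},
$$\norm J^2\le C(1+\norm w_\infty^2)\norm w_1^2\le C(1+\norm{w_t}+\norm J)E.$$
Therefore $\norm J^2\le\frac12\norm{w_t}^2+C(1+E)E$. The choice $\chi=w_t$ gives $\norm{w_t}^2+E'=-(J,w_t)$, and so
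$$E'+\tfrac14\norm{w_t}^2\le C(1+E)E.$$
Since $\int E\,d\sigma\le C\norm{w_0}^2$, Gr\"onwall's inequality gives
$$E(w(t))+\int_\sigma^t\norm{w_t}^2\le CE(w(\sigma)),\qquad0\le\sigma\le t.$$
Averaging over $\sigma\in(0,t)$ proves (a). Taking $\sigma=0$ bounds $\norm w_1$, so the solution is global. In case (b) we have $E(w_0)\le C\norm{w_0}_1^2$, and the integral bound follows from \eqref{ell}. For $t>t_0/2$, the pointwise bounds follow from Steps 1 and 2 started at time $t-t_0/2$, with $t_0$ chosen for the bound on $\sup_{[0,T]}\norm w_1$.
\end{proof}

By \eqref{lip}, $S(t)$ extends by continuity to $L^2(\Omega)$. This defines the solution for $w_0\in L^2(\Omega)$. The semigroup property and the bounds \eqref{energy}, \eqref{univ} and (a) pass to the limit. In particular, this solution lies in $V$ and satisfies \eqref{weak} for $t>0$.

\begin{lemma}\label{L:L1}
Let $z\in C^1([t_1,t_2];V)$ satisfy
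$$(z_t,\chi)+\nu(\nabla z,\nabla\chi)-(bz,D\chi)+\langle qz,\chi\rangle=0\quad\forall\chi\in V,$$
where $|b|\le B$, $q\in C([t_1,t_2];L^2(\Gamma))$ and $q\ge c_0$. Then there is $\alpha_0=\alpha_0(B)>0$ such that
$$\norm{z(t_2)}_{L^1(\Omega)}\le2e^{-\alpha_0(t_2-t_1)}\norm{z(t_1)}_{L^1(\Omega)}.$$
In particular, $\mu>0$.
\end{lemma}
\begin{proof}
Let $k=(B+1)/\nu$ and $\psi=1-\delta e^{kx_1}$. Choose $\delta>0$ so small that $\psi\ge1/2$ in $\Omega$ and $\nu\partial_n\psi+c_0\psi\ge0$ on $\Gamma$. Then, for some $\alpha_0>0$,
$$-\nu\Delta\psi-bD\psi=\delta k(\nu k+b)e^{kx_1}\ge\alpha_0\psi.$$
Take $\chi=\psi\,p_\epsilon(z)$ with $p_\epsilon(z)=z(z^2+\epsilon^2)^{-1/2}$. The term $\nu\int_\Omega\psi p_\epsilon'(z)|\nabla z|^2$ is nonnegative. The term $\int_\Omega b\psi zp_\epsilon'(z)Dz$ tends to zero with $\epsilon$, because $zp_\epsilon'(z)$ is bounded and tends to zero pointwise. Hence, in the sense of distributions in time,
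$$\frac d{dt}(|z|,\psi)+\nu(\nabla|z|,\nabla\psi)-(b|z|,D\psi)+\langle q|z|,\psi\rangle\le0.$$
Integration by parts in the second term gives $\frac d{dt}(|z|,\psi)\le-\alpha_0(|z|,\psi)$, and the estimate follows. If $A\phi=\xi\phi$ with $\phi\ne0$, apply it to the real and imaginary parts of $e^{-\xi t}\phi$. This gives $\operatorname{Re}\xi\ge\alpha_0(\norm U_\infty)$.
\end{proof}

\begin{lemma}\label{L:contr}
For $0<\alpha<\mu$ there are $T,\delta>0$ such that
$$\norm{S(T)y-S(T)\tilde y}\le e^{-\alpha T}\norm{y-\tilde y}\qquad\text{whenever }\norm y_1,\norm{\tilde y}_1\le\delta.$$
\end{lemma}
\begin{proof}
Let $T>0$, $\delta\le1$ and $z(t)=S(t)y-S(t)\tilde y$. The map $\cA-A$ has only quadratic and cubic terms. So Lemma \ref{L:reg}(b) gives $\norm{z_t+Az}_{-1}\le C(T)\delta\norm z_1$ on $(0,T]$. The energy estimate for $A$ and \eqref{lip} yield
\begin{equation}\label{linz}
\norm{z(T)-e^{-TA}z(0)}\le C(T)\delta\norm{z(0)}.
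\end{equation}
By \eqref{lin}, we can choose $T$ with $\norm{e^{-TA}}_{L^2\to L^2}\le\frac12e^{-\alpha T}$. Then choose $\delta$ with $C(T)\delta\le\frac12e^{-\alpha T}$.
\end{proof}

\begin{theorem}\label{T:stab}
Let $U\in H^2(\Omega)$ and $0<\alpha<\mu$. There is a constant $C$ such that, for all $w_0\in L^2(\Omega)$,
\begin{align*}
\norm{w(t)}&\le Ce^{-\alpha t}\min\{\norm{w_0},1+t^{-3/2}\},&&t>0,\\
\norm{w(t)}_2&\le Ce^{-\alpha t}\min\{\norm{w_0},1\},&&t\ge1.
\end{align*}
\end{theorem}
\begin{proof}
No constant in this proof depends on $w_0$. By \eqref{univ} and Lemma \ref{L:reg}(a),(b),
\begin{equation}\label{smooth}
\norm{w(t)}_2\le C\norm{w(t-\tfrac13)}_1\le C\norm{w(t-\tfrac23)}\le C,\qquad t\ge1.
\end{equation}
Thus $b=U+w/2$ is uniformly bounded for $t\ge1$. By \eqref{diff} with $\tilde y=0$ and Lemma \ref{L:L1}, $\norm{w(t)}_{L^1(\Omega)}\le Ce^{-\alpha_0t}$ for $t\ge1$. Let $T,\delta$ be as in Lemma \ref{L:contr}. Interpolation with \eqref{smooth} gives a time $T_1$, independent of $w_0$, such that $\norm{w(t)}_1\le\delta$ for $t\ge T_1$. Hence $\norm{w(t+T)}\le e^{-\alpha T}\norm{w(t)}$ for $t\ge T_1$. Using \eqref{energy} on $[0,T_1+T]$, we conclude that $\norm{w(t)}\le Ce^{-\alpha t}\norm{w_0}$ for all $t$.

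For $t\ge1$, apply this bound with initial time $1$ and use \eqref{univ}. For $t\le1$, use \eqref{univ} directly. This completes the first estimate, and the second follows from \eqref{smooth}.
\end{proof}

\begin{remark}\label{R:rate}
The theorem fails for $\alpha>\mu$. Indeed, take $w_0=\epsilon y$ with $y\in V$ and let $\epsilon\to0$. By \eqref{linz}, the first estimate then implies $\norm{e^{-tA}y}\le Ce^{-\alpha t}\norm y$.

For $U=w_d\ge0$, conjugation by $e^{w_d(x_1+x_2)/(2\nu)}$ turns $A$ into $-\nu\Delta+w_d^2/(2\nu)$ with the boundary condition $\nu\partial_n\phi+(\kappa+mw_d/2)\phi=0$. Hence
$$\mu\ge\frac{w_d^2}{2\nu}+\frac1{C_F}\min\{\nu,\,2c_0+w_d\},$$
which is larger than every rate allowed in \eqref{old}.
\end{remark}

\section{Finite element method}
Let $\{\mathcal T_h\}$ be a quasi-uniform family of triangulations of $\Omega$ with mesh size $h\le1/2$. Let $V_h\subset V$ be the space of continuous piecewise linear functions. The semidiscrete solution $w_h(t)=S_h(t)w_{0h}\in V_h$ and the discrete control are defined by
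\begin{equation}\label{fem}
(w_{ht},\chi)+\cA(w_h)\chi=0\quad\forall\chi\in V_h,\qquad w_h(0)=w_{0h},\qquad v_h=-\nu^{-1}\beta(w_h).
\end{equation}
Lemma \ref{L:univ} applies with $X=V_h$. In particular, $w_h$ exists for all $t\ge0$.

Let $P_h$ and $R_h$ be the orthogonal projections onto $V_h$ in $L^2(\Omega)$ and in $H^1(\Omega)$, and let $I_h$ be the nodal interpolant. We extend $P_h$ to $V'$ by $(P_hL,\chi)=L\chi$ for $\chi\in V_h$. The following facts are standard \cite{Th}. The projection $P_h$ is bounded on $V$ and on $L^\infty(\Omega)$ uniformly in $h$, and
\begin{equation}\label{std}
\begin{gathered}
\norm\chi_1+\norm\chi_\infty\le Ch^{-1}\norm\chi\quad(\chi\in V_h),\qquad\norm{y-P_hy}\le Ch\norm y_1,\\
\norm{y-P_hy}_1+\norm{y-R_hy}_1\le Ch\norm y_2.
\end{gathered}
\end{equation}
For $y\in V$ and $\eta=y-R_hy$, the Aubin--Nitsche argument with \eqref{E1} gives
\begin{equation}\label{dual}
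\Big|(f,\eta)+\sum_j\int_{\Gamma_j}G_j\eta\,d\Gamma\Big|\le Ch\norm\eta_1\Big(\norm f+\sum_j\norm{G_j}_1\Big).
\end{equation}
In particular $\norm\eta\le Ch\norm\eta_1$, and so $\norm\eta_\Gamma\le Ch^{1/2}\norm\eta_1$ by \eqref{sob}.

A first order estimate on bounded time intervals is enough to transfer stabilization to the scheme.

\begin{lemma}\label{L:first}
Let $y_0\in V_h$ with $\norm{y_0}_1\le M$. Then, for $0<t\le T$,
$$h^{-1}\norm{S(t)y_0-S_h(t)y_0}+\norm{S_h(t)y_0}_1+t^{1/16}\norm{S_h(t)y_0}_\infty\le C(M,T)\norm{y_0}_1.$$
\end{lemma}
\begin{proof}
Put $y=S(t)y_0$, $y_h=S_h(t)y_0$ and $z=P_hy-y_h$. Then $z(0)=0$. Since $y$ and $P_hy$ are bounded in $V$,
$$(z_t,z)+(\cA(P_hy)-\cA(y_h))z=(\cA(P_hy)-\cA(y))z\le Ch\norm y_2\norm z_1.$$
By \eqref{sob} and \eqref{energy}, $\int_0^T\norm{y_h}_{L^4(\Omega)}^4\,d\sigma\le C$. So \eqref{mono}, Gr\"onwall's inequality and Lemma \ref{L:reg}(b) give
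$$\norm{z(t)}^2\le Ch^2\int_0^T\norm y_2^2\,d\sigma\le Ch^2\norm{y_0}_1^2.$$
Now write $y_h=P_hy-z$, and use \eqref{std}, the stability of $P_h$ and Lemma \ref{L:reg}(b).
\end{proof}

\begin{theorem}\label{T:dstab}
Let $U\in H^2(\Omega)$ and $0<\alpha<\mu$. There are $h_0>0$ and $C$ such that, for all $h\le h_0$ and all $w_{0h}\in V_h$,
\begin{align*}
\norm{w_h(t)}&\le Ce^{-\alpha t}\min\{\norm{w_{0h}},1+t^{-3/2}\},&&t>0,\\
\norm{w_h(t)}_1&\le Ce^{-\alpha t}\min\{\norm{w_{0h}},1\},&&t\ge1.
\end{align*}
\end{theorem}
\begin{proof}
Let $t\ge1/2$. By \eqref{energy} and \eqref{univ}, there is $t'\in[t,t+1/2]$ with
$$\norm{w_h(t')}_1\le C\norm{w_h(t)}\le M_0,$$
where $M_0$ is independent of $h$, $t$ and $w_{0h}$. Fix $\alpha'\in(\alpha,\mu)$ and let $T\ge1$. Theorem \ref{T:stab} with rate $\alpha'$ and Lemma \ref{L:first} with $M=M_0$ give
$$\norm{w_h(t+T)}\le\norm{S(t+T-t')w_h(t')}+C(T)h\norm{w_h(t')}_1\le\big(C_1e^{-\alpha'T}+C_2(T)h\big)\norm{w_h(t)},$$
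with $C_1$ independent of $T$. Choose first $T$ and then $h_0$ so that the last bracket is at most $e^{-\alpha T}$. The first estimate now follows from \eqref{energy} and \eqref{univ}, as in Theorem \ref{T:stab}. Lemma \ref{L:first} also gives $\norm{w_h(t+1/2)}_1\le C\norm{w_h(t')}_1\le C\norm{w_h(t)}$, which proves the second.
\end{proof}

\subsection{Error estimates}
We begin with the boundary error of $R_h$. The use of duality with a distance weight is taken from \cite{PV}. That paper obtains the rates $h^2|\log h|$ for $\omega<2\pi/3$ and $h^{1/2+\pi/\omega-\epsilon}$ otherwise, on polyhedra and with homogeneous Neumann data; see also \cite{APR}. We need inhomogeneous data and therefore give a proof. Treating one side at a time makes the weight affine.

\begin{lemma}\label{L:ritz}
If $y$ solves \eqref{neu} with $f\in H^s(\Omega)$ and $G_j\in H^2(\Omega)$, then
$$\norm{y-R_hy}_\Gamma\le C\rho(h)\Big(\norm f_s+\sum_j\norm{G_j}_2\Big).$$
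\end{lemma}
\begin{proof}
Fix a side $\Gamma_j$, and let $d$ be the distance to the line that contains it. By convexity, $d$ is affine on $\Omega$. Put $H=H^{1/2}(\Gamma_j)$. For $\psi\in H'$, define $\phi\in V$ by $a(\phi,\chi)=\psi(\chi|_{\Gamma_j})$ for all $\chi\in V$. Let $z=\phi-R_h\phi$ and $Q\psi=(z,\nabla z)$. We claim that
\begin{equation}\label{ends}
\norm{Q\psi}\le Ch\norm\psi_H,\qquad\norm{(d+h)Q\psi}\le Ch\norm\psi_{H'}.
\end{equation}
The first bound follows from \eqref{E1} and \eqref{std}, since $H$ is the space of traces of $V$ on $\Gamma_j$. For the second, consider the antisymmetric form
$$K(p,\chi)=a(dp,\chi)-a(p,d\chi)=-2\nu(\nabla d\cdot\nabla p,\chi)+\nu\langle p\,\partial_nd,\chi\rangle,\qquad p,\chi\in V.$$
Here $\partial_nd$ is constant on each side. As $d=0$ on $\Gamma_j$, we have $a(d\phi,\chi)=K(\phi,\chi)$. So \eqref{E1} gives $\norm{d\phi}_2\le C\norm\phi_1$. For $\chi\in V_h$, the second derivatives of $d\chi$ on each triangle are bounded by $C|\nabla\chi|$, and hence $\norm{d\chi-I_h(d\chi)}_1\le Ch\norm\chi_1$. Applied to $dz=d\phi-dR_h\phi$, these two facts give
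$$\norm{dz-R_h(dz)}_1\le Ch\norm\phi_1.$$
Moreover, for $\chi\in V_h$, Galerkin orthogonality and \eqref{dual} give
$$a(dz,\chi)=a(z,d\chi-I_h(d\chi))-K(\chi,z)\le Ch\norm z_1\norm\chi_1.$$
Thus $\norm{R_h(dz)}_1\le Ch\norm\phi_1$, and therefore $\norm{dz}_1\le Ch\norm\phi_1$. We also have $d\nabla z=\nabla(dz)-z\nabla d$, $\norm z+h\norm z_1\le Ch\norm\phi_1$ and $\norm\phi_1\le C\norm\psi_{H'}$. This proves \eqref{ends}.

Since $[H,H']_{1/2}=L^2(\Gamma_j)$, interpolation of \eqref{ends} between weighted $L^2$ spaces \cite[Chapter 1]{LM} gives
$$\norm{(d+h)^{1/2}Q\psi}\le Ch\norm\psi_{L^2(\Gamma_j)}.$$
Now $\int_{\Gamma_j}\psi(y-R_hy)\,d\Gamma=a(z,y-I_hy)$. Hence
\begin{equation}\label{wt}
\norm{y-R_hy}_{L^2(\Gamma_j)}^2\le Ch^2\mathcal I(y),\qquad\mathcal I(y)=\int_\Omega\frac{|y-I_hy|^2+|\nabla(y-I_hy)|^2}{d+h}\,dx.
\end{equation}

It remains to estimate $\mathcal I$ for the terms of \eqref{E2}. The weight $d+h$ varies by at most a factor $2$ on each triangle. Since $s>1/2$, the traces of $\nabla^2y_{\rm reg}$ on the level lines of $d$ are bounded in $L^2$ by $C\norm{y_{\rm reg}}_{2+s}$. Therefore
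$$\mathcal I(y_{\rm reg})\le Ch^2\int_\Omega\frac{|\nabla^2y_{\rm reg}|^2}{d+h}\,dx\le Ch^2|\log h|\,\norm{y_{\rm reg}}_{2+s}^2.$$
For $1<\lambda_k<2$, the function $\Phi_k-I_h\Phi_k$ and its gradient are bounded by $Ch(r_k+h)^{\lambda_k-2}$. To see this, use $|\nabla\Phi_k|\le Cr_k^{\lambda_k-1}$ on the triangles within distance $h$ of the vertex, and $|\nabla^2\Phi_k|\le Cr_k^{\lambda_k-2}$ on the others. If the vertex is not an endpoint of $\Gamma_j$, then $d\ge c$ on the support of $\Phi_k$, and $\mathcal I(\Phi_k)\le Ch^2$. Otherwise, we use $\int_0^\pi r(r\sin\vartheta+h)^{-1}d\vartheta\le\pi\log(1+r/h)$ to obtain
$$\mathcal I(\Phi_k)\le Ch^2\int_0^{\operatorname{diam}\Omega}(r+h)^{2\lambda_k-4}\log(1+r/h)\,dr\le Ch^2\begin{cases}|\log h|,&\lambda_k>3/2,\\|\log h|^2,&\lambda_k=3/2,\\h^{2\lambda_k-3},&\lambda_k<3/2.\end{cases}$$
Insert these bounds into \eqref{wt} and sum over the sides.
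\end{proof}

Split the error as $e=w-w_h=\eta+\theta$, where $\eta=w-R_hw$ and $\theta=R_hw-w_h$. The next result shows that $\theta$ is of second order on the boundary, even for $H^1$ data.

\begin{theorem}\label{T:theta}
The following estimates hold for $0<t\le T$, with $C=C(M,T)$.
\begin{itemize}
\item[(a)] Let $\norm{w_0}_1,\norm{w_{0h}}_1\le M$, and put $\varepsilon=h^2\norm{w_0}_1+\norm{P_hw_0-w_{0h}}$. Then
$$t^{1/2}\norm{\theta(t)}+t^{1/2}\norm{e(t)}+t^{3/4}\norm{\theta(t)}_\Gamma\le C\varepsilon.$$
\item[(b)] If $w_0$ is as in Lemma \ref{L:reg}(c) and $w_{0h}=R_hw_0$, then $\norm{\theta(t)}+\norm{\theta(t)}_\Gamma\le Ch^2$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $A_h$ be the operator of the form $a$ on $V_h$, and let $T_h(t)=e^{-tA_h}$. By the spectral theorem, for $i=0,1$, $\chi\in V_h$ and $L\in V'$,
\begin{equation}\label{semi}
\norm{T_h(t)\chi}_i+t\norm{A_hT_h(t)\chi}_i\le Ct^{-i/2}\norm\chi,\qquad\norm{T_h(t)P_hL}_i\le Ct^{-(1+i)/2}\norm L_{-1}.
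\end{equation}
Let $b,q$ be the coefficients of Lemma \ref{L:struct} for the pair $w,w_h$. Subtracting \eqref{fem} from \eqref{weak} gives
$$\theta_t+A_h\theta=-P_h\eta_t-P_hL,\qquad L\chi=-\nu(e,\chi)-(be,D\chi)+\langle qe,\chi\rangle.$$
Write $\theta=\theta_1+\theta_2$, where
$$\theta_{1t}+A_h\theta_1=-P_h\eta_t,\quad\theta_1(0)=\theta(0),\qquad\theta_2(t)=-\int_0^tT_h(t-\sigma)P_hL(\sigma)\,d\sigma.$$
Put $\Theta=\norm\theta+\norm\theta_\Gamma$, which is continuous on $[0,T]$. We first prove (a).

\emph{The linear part.} The function $p=\theta_1+P_h\eta$ solves $p_t+A_hp=A_hP_h\eta$ with $p(0)=P_he(0)$. Use this equation on $(0,t/2)$, and the equation for $\theta_1$ on $(t/2,t)$. This gives
\begin{align*}
\theta_1(t)={}&T_h(t)P_he(0)-T_h(t/2)P_h\eta(t/2)\\
&+\int_0^{t/2}A_hT_h(t-\sigma)P_h\eta(\sigma)\,d\sigma-\int_{t/2}^tT_h(t-\sigma)P_h\eta_t(\sigma)\,d\sigma.
\end{align*}
By Lemma \ref{L:reg}(b), $t^{1/2}\norm\eta+t^{3/2}\norm{\eta_t}\le C\varepsilon$. Hence \eqref{semi} and \eqref{sob} give
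\begin{equation}\label{th1}
\norm{\theta_1(t)}_i\le C\varepsilon t^{-(1+i)/2}\quad(i=0,1),\qquad\norm{\theta_1(t)}_\Gamma\le C\varepsilon t^{-3/4}.
\end{equation}

\emph{The functional $L$.} By Lemmas \ref{L:reg} and \ref{L:first}, we have $\norm w_1+\norm{w_h}_1\le C$ and $\norm b_\infty\le Ct^{-1/16}$. So the two volume terms of $L\chi$ are bounded by $Ct^{-1/16}(\norm\theta+\norm\eta)\norm\chi_1$. On the boundary, write
$$qe=q\theta+F'(w)\eta+(q-F'(w))\eta.$$
First, $\norm q_{L^4(\Gamma)}\le C$ gives $|\langle q\theta,\chi\rangle|\le C\norm\theta_\Gamma\norm\chi_1$. Second, let $m_j$ be the value of $m$ on $\Gamma_j$, and apply \eqref{dual} with $G_j=(\kappa+m_j(U+w)+3\gamma w^2)\chi$. By \eqref{gn},
$$|\langle F'(w)\eta,\chi\rangle|\le Ch^2(1+\norm w_W^2)\norm w_2\norm\chi_1.$$
Third, $|q-F'(w)|\le C(1+|w|+|w_h|)|e|$. H\"older's inequality on $\Gamma$ with exponents $6,2,6,6$ gives
$$|\langle(q-F'(w))\eta,\chi\rangle|\le C\norm e_\Gamma\norm\eta_1\norm\chi_1\le C\big(\norm\theta_\Gamma+h^{1/2}\norm\eta_1^2\big)\norm\chi_1.$$
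Here $h^{1/2}\norm\eta_1^2\le Ch^2\norm w_2^{3/2}\norm w_1^{1/2}$. Altogether,
\begin{equation}\label{Lb}
\norm L_{-1}\le Ct^{-1/16}\Theta+Ch^2\Big((t^{-1/16}+\norm w_W^2)\norm w_2+\norm w_2^{3/2}\norm w_1^{1/2}\Big).
\end{equation}
By Lemma \ref{L:reg}(b), the last term is at most $C\varepsilon t^{-3/4}$.

\emph{Conclusion.} By \eqref{semi} and \eqref{sob}, $\norm{T_h(t)P_hL}_\Gamma\le Ct^{-3/4}\norm L_{-1}$. With \eqref{th1} and \eqref{Lb}, this gives
\begin{equation}\label{volt}
\Theta(t)\le C\varepsilon t^{-3/4}+C\int_0^t(t-\sigma)^{-3/4}\sigma^{-1/16}\Theta(\sigma)\,d\sigma.
\end{equation}
For $N\ge1$, let $Y=\sup_{t\le T}t^{3/4}e^{-Nt}\Theta(t)<\infty$. Since $e^{-x}\le x^{-3/16}$ for $x>0$,
$$Y\le C\varepsilon+CN^{-3/16}Y\sup_{t\le T}\,t^{3/4}\int_0^t(t-\sigma)^{-15/16}\sigma^{-13/16}d\sigma\le C\varepsilon+CN^{-3/16}Y.$$
A large $N$ gives $\Theta\le C\varepsilon t^{-3/4}$. Then $\norm L_{-1}\le C\varepsilon t^{-13/16}$, and \eqref{semi} yields $\norm{\theta_2}\le C\varepsilon t^{-5/16}$. Together with \eqref{th1} and the bound for $\norm\eta$, this proves (a).

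In case (b), $\theta_1(0)=0$ and $\norm{\eta_t}\le Ch^2t^{-1/2}$. Hence
$$\norm{\theta_1(t)}_1\le Ch^2\int_0^t(t-\sigma)^{-1/2}\sigma^{-1/2}d\sigma\le Ch^2.$$
The last term of \eqref{Lb} is now at most $Ch^2t^{-1/16}$. So \eqref{volt} holds with $h^2$ in place of $\varepsilon t^{-3/4}$. The same argument with $Y=\sup_{t\le T}e^{-Nt}\Theta(t)$ proves (b).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{T:main}
Let $\Omega$ be a convex polygon, let $\nu>0$ and $U\in H^2(\Omega)$, and let the feedback be given by \eqref{law}. Let $0<\alpha<\mu$, and let the meshes be quasi-uniform with $h\le h_0$, where $h_0$ is the constant of Theorem \ref{T:dstab}. Put $\tau=\min\{t,1\}$, and let $\rho(h)$ be given by \eqref{rho}.
\begin{itemize}
\item[(i)] If $\norm{w_0}_1\le M$ and $\norm{w_{0h}-P_hw_0}\le Mh^2$, then for all $t>0$
\begin{align*}
\norm{w(t)-w_h(t)}_i&\le C(M)\,h^{2-i}\,\tau^{-1/2}e^{-\alpha t},\qquad i=0,1,\\
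\norm{v(t)-v_h(t)}_{L^2(\Gamma)}&\le C(M)\,\rho(h)\,\tau^{-1}e^{-\alpha t}.
\end{align*}
\item[(ii)] If $w_0$ is compatible, $\norm{w_0}_2+\norm{\Delta w_0}_1\le M$ and $w_{0h}=R_hw_0$, then these estimates hold with $\tau$ replaced by $1$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By \eqref{std}, $\norm{w_{0h}}_1\le CM$. Theorems \ref{T:stab} and \ref{T:dstab} for $t\ge1$, and Lemmas \ref{L:reg} and \ref{L:first} for $t\le1$, give
\begin{equation}\label{dec}
\norm{w(t)}_1+\norm{w_h(t)}_1\le Ce^{-\alpha t},\qquad t\ge0.
\end{equation}
The same two lemmas, started at time $t-\tau$, then give
\begin{equation}\label{dec2}
\tau^{1/16}(\norm w_\infty+\norm{w_h}_\infty)+\tau^{1/2}(\norm w_2+\norm{w_t})+\tau\norm{w_t}_1\le Ce^{-\alpha t}.
\end{equation}

Fix $\alpha'\in(\alpha,\mu)$, and take $T,\delta$ from Lemma \ref{L:contr} for the rate $\alpha'$. Choose $T_1\ge1$, independent of $h$, such that the right side of \eqref{dec} is at most $\delta$ for $t\ge T_1$. For such $t$, write
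$$e(t+T)=\big[S(T)w(t)-S(T)w_h(t)\big]+\big[S(T)w_h(t)-S_h(T)w_h(t)\big].$$
Apply Lemma \ref{L:contr} to the first bracket. Apply Theorem \ref{T:theta}(a) to the second, with both initial values equal to $w_h(t)$. In view of \eqref{dec}, we obtain
$$e^{\alpha(t+T)}\norm{e(t+T)}\le e^{-(\alpha'-\alpha)T}e^{\alpha t}\norm{e(t)}+Ch^2.$$
On $[1,T_1+T]$, Theorem \ref{T:theta}(a) gives $\norm{e(t)}\le Ch^2$. Iterating the last inequality, we find $\norm{e(t)}\le Ch^2e^{-\alpha t}$ for all $t\ge1$.

For $t\ge2$, apply Theorem \ref{T:theta}(a) with initial time $t-1$. Then $\varepsilon\le h^2\norm{w(t-1)}_1+\norm{e(t-1)}\le Ch^2e^{-\alpha t}$. For $t\le2$, apply it with initial time $0$. In both cases
\begin{equation}\label{thg}
\tau^{1/2}\norm{\theta(t)}+\tau^{3/4}\norm{\theta(t)}_\Gamma\le Ch^2e^{-\alpha t}.
\end{equation}
Since $\norm e_i\le Ch^{2-i}\norm w_2+Ch^{-i}\norm\theta$, the estimates for the state follow.

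For the control, apply Lemma \ref{L:ritz} to $w(t)$ with the data \eqref{data}. By \eqref{gn}, \eqref{dec2} and $(1+s)/2<7/8$,
\begin{equation}\label{etab}
\norm\eta_\Gamma\le C\rho(h)\Big(\norm{w_t}^{1-s}\norm{w_t}_1^s+(1+\norm w_\infty^2)\norm w_2\Big)\le C\rho(h)\tau^{-7/8}e^{-\alpha t}.
\end{equation}
Finally,
\begin{equation}\label{ctl}
\norm{v-v_h}_\Gamma\le C\big(1+\norm w_\infty^2+\norm{w_h}_\infty^2\big)\big(\norm\eta_\Gamma+\norm\theta_\Gamma\big).
\end{equation}
The first bracket is at most $C\tau^{-1/8}$. So \eqref{thg} and \eqref{etab} complete the proof of (i).

(ii) We have $\norm{R_hw_0-P_hw_0}\le CMh^2$, so (i) covers $t\ge1$. For $t\le1$, use Lemma \ref{L:reg}(c) and Theorem \ref{T:theta}(b). They give the estimates for the state, and they give \eqref{thg} and \eqref{etab} without powers of $\tau$. Also $\norm w_\infty\le C$ and $\norm{w_h}_\infty\le\norm{P_hw}_\infty+Ch^{-1}\norm e\le C$. The estimate for the control follows from \eqref{ctl}.
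\end{proof}

\begin{remark}
Let $U=w_d\ge0$ and $\kappa=2(c_0+w_d)$, and let $\alpha$ be in the range allowed in \eqref{old}. Then the condition $h\le h_0$ can be dropped. Indeed, $\norm{w_h(t)}\le e^{-\alpha t}\norm{w_{0h}}$ on every mesh by \cite[Lemma 4.1]{KP}. For $h>h_0$, the error bounds then follow from the triangle inequality and \eqref{std}. Since $\rho(h)=o(h^{3/2})$ on every convex polygon, part (ii) and Remark \ref{R:rate} contain and strengthen \eqref{old}.
\end{remark}

\section{Optimality of the order of convergence}
On a square, $\rho(h)=h^2|\log h|^{1/2}$. Up to the logarithm, this is the second order convergence of the control observed in \cite[Example 5.1]{KP}. The next theorem shows that the loss of order for $\omega>2\pi/3$ does occur.

\begin{theorem}\label{T:lower}
For every convex polygon and every $U\in H^2(\Omega)$, there are a compatible $w_0$ and $c,t_1>0$ such that, for quasi-uniform meshes with $h$ sufficiently small,
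$$\inf_{\chi\in V_h}\norm{v(t)+\nu^{-1}\beta(\chi)}_{L^2(\Gamma)}\ge c\,h^{\min\{2,\,1/2+\pi/\omega\}},\qquad0\le t\le t_1.$$
In particular, this lower bound holds for $\norm{v(t)-v_h(t)}_{L^2(\Gamma)}$, whatever the choice of $w_{0h}$.
\end{theorem}
\begin{proof}
Choose a vertex with angle $\omega$. Let $(r,\vartheta)$ be the polar coordinates there, let $\lambda=\pi/\omega$, and let $\Phi$ be the corresponding function $\Phi_k$. Define
$$w_0=\Phi-\frac1\nu\,\frac{r\vartheta(\vartheta-\omega)}\omega\,\beta(\Phi).$$
On the two sides at the vertex, the function $r\vartheta(\vartheta-\omega)/\omega$ vanishes and has normal derivative $1$. Also $\partial_n\Phi=0$ on $\Gamma$. Hence $w_0=\Phi$ and $\nu\partial_nw_0+\beta(w_0)=0$ on $\Gamma$. The second term of $w_0$ has third derivatives of size $O(r^{\lambda-2})$, so it belongs to $H^3(\Omega)$. Moreover, $\Phi\in H^2(\Omega)$ and $\Delta\Phi$ is smooth. Thus $w_0$ is compatible.

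Let $t\to0$. Then $w(t)\to w_0$ in $H^2(\Omega)$, because $\norm{w_t}_2\le Ct^{-1/2}$. Also $w_t(t)\to-\cA(w_0)$ in $V'$, and $w_t$ is bounded in $V$, so this convergence holds in $H^s(\Omega)$. Therefore the data \eqref{data} are continuous at $t=0$ in the norms of \eqref{E2}. Let $I=\{\vartheta=0,\ 0<r<r_1\}$ be a boundary segment on which $\zeta=1$. Applying \eqref{E2} to $w(t)-w_0$ and taking traces gives
$$w(t)|_I=(1+\xi(t))r^\lambda+y(t),\qquad|\xi(t)|+\norm{y(t)}_{H^2(I)}\to0\quad\text{as }t\to0.$$

Let $I'$ be the union of the mesh edges contained in $\overline I$, and let $\delta_h$ be the $L^2(I')$ distance from $r^\lambda$ to the traces of $V_h$. Since $\lambda>1$, scaling on the edge at the vertex gives $\delta_h\ge ch^{\lambda+1/2}$. On the edges in $[r_1/2,r_1]$ we have $(r^\lambda)''\ge c$, which gives $\delta_h\ge ch^2$. The nodal interpolant of $y(t)$ approximates it within $Ch^2\norm{y(t)}_{H^2(I)}$. Hence, for all $\chi\in V_h$,
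$$\norm{w(t)-\chi}_\Gamma\ge|1+\xi(t)|\delta_h-Ch^2\norm{y(t)}_{H^2(I)}\ge\tfrac12\delta_h,\qquad 0\le t\le t_1,$$
with $t_1>0$ independent of $h$. The claim follows from $|\beta(w)-\beta(\chi)|\ge\kappa|w-\chi|$.
\end{proof}

\section{Concluding remarks}
On a convex polygon, the cubic feedback law needs no smallness of the steady state, either for the equation or for its semidiscretization on sufficiently fine quasi-uniform meshes. At positive times, $H^1$ initial data suffice for the full order of convergence, and the order for the control is determined by the largest angle.

The constants and the threshold $h_0$ depend on $\nu$, $U$ and $\alpha$, and we have not tracked this dependence. Theorem \ref{T:lower} settles the power of $h$, but it does not decide whether the logarithms in \eqref{rho} are necessary. Curved or nonconvex domains and time discretization are not treated here.

\end{document}
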